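# Margin Rigidity Beyond the Discrepancy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many signs must be flipped in an $n\times n$ sign matrix to bring its margin complexity down to $g$? Linial and Shraibman showed that a matrix of small discrepancy needs $\Omega(n^2/g)$ flips. We prove that this bound is not tight for any Hadamard matrix, even up to polylogarithmic factors. For fixed $\epsilon>0$ and $n^{\epsilon}\le g\le n^{1/2-\epsilon}$, the number of flips is at least $(\log n)^{\Omega(\log\log n)}\,n^2/g$. The proof is elementary and uses no property of the matrix other than its discrepancy.

For the Sylvester–Hadamard matrix we obtain larger gains at smaller $g$, using a recent geometric theorem about tensors that we quote without proof. When $\log g=o(\sqrt{\log n})$, the number of flips is $\Omega(n^2/g^{o(1)})$. When $\log g$ lies between $(\log n)^{1/5}$ and a small multiple of $\log n$, it exceeds $n^2/g$ by a factor of $2^{\Omega((\log n/\log g)^{1/4})}$.

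## 1. Introduction

Lower bounds on margins show that certain concept classes cannot be represented well by linear classifiers, whatever feature map is used. Much less is known when the classifiers may make a few mistakes. This paper concerns the trade-off between the margin and the number of mistakes.

We start with the definitions and the known bounds, and then describe the new results.

A finite concept class is described by an $m\times n$ sign matrix $A$. Its *margin complexity* $\mathrm{mc}(A)$ is the least $g$ for which there are unit vectors $u_x,v_y$ with $A(x,y)\langle u_x,v_y\rangle\ge 1/g$ for all rows $x$ and columns $y$. To model soft margin classifiers, Linial and Shraibman [9] introduced *mc-rigidity*:

$$\mathrm{mc}_r(A,l)=\min\{\mathrm{mc}(B): B\text{ is a sign matrix that differs from }A\text{ in at most }l\text{ entries}\}.$$

They bounded it in terms of $\|A\|_{\infty\to1}$, the maximum of $u^tAv$ over sign vectors $u,v$. Up to a constant factor, $\|A\|_{\infty\to1}/mn$ is the discrepancy of $A$ under the uniform distribution.

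**Theorem 1.1 (Linial and Shraibman [9, Theorem 5.1]).** *If $g<mn/(2K_G\|A\|_{\infty\to1})$, where $K_G$ is Grothendieck's constant, then $\mathrm{mc}_r(A,mn/8g)\ge g$.*

This is the counterpart of the bound $\Omega(n^2/r)$ of Kashin and Razborov [7] on the number of changes needed to reduce a Hadamard matrix to rank $r$. For rank, other explicit matrices gain a logarithmic factor [6, 10], and for a long time this was the best known. A recent geometric method due to OpenAI gives much more for character tables and Kronecker products; see Tomar [12] and Cao, Qi and Wang [4].

These results do not transfer directly to margins. A margin representation has only to get the signs right, and the magnitudes of its entries may vary by a factor of $g$. Wunderlich overcame this difficulty for the $n\times n$ Sylvester–Hadamard matrix $H_n$ and small $g$.

**Theorem 1.2 (Wunderlich [13]).** *For every fixed $0<\epsilon\le1/3$,*

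$$2^{\Omega((\log n)^{1/4})}\le \mathrm{mc}_r(H_n,\epsilon n^2)\le 2^{O(\sqrt{\log n\log\log n})}.$$

The upper bound, which builds on the method of Alman and Williams [1], refutes Conjecture 6.1 of [9]. The lower bound says nothing once $\log g$ is much larger than $(\log n)^{1/4}$, and its proof depends on the algebraic structure of $H_n$. For larger $g$ we know of no earlier improvement of Theorem 1.1 by more than a polylogarithmic factor, for any family of Hadamard matrices.

Our main result gives such an improvement for every matrix of small discrepancy.

**Theorem 4.1.** *There are absolute constants $c,\lambda_0>0$ with the following property. If $A$ is an $m\times n$ sign matrix and $\lambda_0\le\lambda\le g\le mn/(\lambda\|A\|_{\infty\to1})$, then*

$$\mathrm{mc}_r\Big(A,\ (\log\lambda)^{c\log\log\lambda}\cdot\frac{mn}{g}\Big)>g.$$

An $n\times n$ Hadamard matrix has $\|A\|_{\infty\to1}\le n^{3/2}$. Hence for $n^\epsilon\le g\le n^{1/2-\epsilon}$ we may take $\lambda=n^\epsilon$, which gives the bound in the abstract. The constant $c$ is small, so the gain is an asymptotic one.

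For $H_n$ we prove more, in ranges of $g$ that Theorem 1.2 does not reach. The next two theorems rely on a quoted geometric result, Theorem 5.3 below.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, if $2\le g\le 2^{c\sqrt{\log n}}$ and $t=\sqrt{\log n}/\log g$, then*

$$\mathrm{mc}_r\big(H_n,\ c\,n^2/g^{C/\log t}\big)>g.$$

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, if $n$ is large and $(\log n)^{1/5}\le\log g\le c\log n$, then*

$$\mathrm{mc}_r\Big(H_n,\ 2^{c(\log n/\log g)^{1/4}}\cdot\frac{n^2}{g}\Big)>g.$$

Here is the idea behind Theorem 4.1. The matrix $M=(\langle u_x,v_y\rangle)$ is almost uncorrelated with $A$. If there are few mistakes, they must therefore occur at entries where $|M|$ is unusually large. We show that when Theorem 1.1 is nearly tight, most of these heavy entries are covered by small rectangles, few of which meet any one row. By merging rectangles at many different scales, we make their overlap far smaller than their number. A polynomial of low degree in the merged rectangles then deletes the heavy entries, and what remains of $M$ correlates with $A$ too well. The device of multiplying by a polynomial that vanishes on the mistakes goes back to Aspnes, Beigel, Furst and Rudich [2].

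Section 2 fixes notation. Section 3 proves the two structural lemmas, and Section 4 deduces the main theorem. Section 5 treats the Sylvester–Hadamard matrix, and Section 6 lists what remains open.

## 2. Background and notation

**Basic notation.** Logarithms are to base 2.

- Rows are indexed by $X$ and columns by $Y$. We write $\mu$ for the uniform probability measure on $X$, $Y$ or $X\times Y$, and $\mathbb E$ for the corresponding average.
- The entrywise product of $M$ and $N$ is $M\circ N$. Polynomials are applied to matrices entrywise.
- The indicator matrix of a set $\Omega$ of entries is $1_\Omega$.
- $\|M\|_{(p)}$ is the $\ell_p$ norm of the singular values of $M/\sqrt{mn}$.

Thus

$$\|M\|_{(2)}^2=\mathbb E[M\circ M],\qquad \|M\|_{(4)}^4=\mathbb E_{x,x'}\big(\mathbb E_y\,M(x,y)M(x',y)\big)^2 .$$

**The norm $\gamma_2$.** We let $\gamma_2(M)$ be the minimum of $\max_x\|u_x\|_2\cdot\max_y\|v_y\|_2$ over all representations $M(x,y)=\langle u_x,v_y\rangle$. We use the following standard facts (see [8, 9] for background).

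- $\gamma_2$ is a norm, and $\gamma_2(M\circ N)\le\gamma_2(M)\gamma_2(N)$.
- Both $\|M\|_{(1)}$ and $\max|M(x,y)|$ are at most $\gamma_2(M)$.
- If $M$ is a sum of indicators of rectangles, of which at most $a$ meet any row and at most $a'$ meet any column, then $\gamma_2(M)\le\sqrt{aa'}$.
- By Grothendieck's inequality, $M$ is a linear combination of rank-one sign matrices whose coefficients have absolute sum at most $2\gamma_2(M)$.

Put $\sigma(A)=\|A\|_{\infty\to1}/mn$. The last fact gives

$$|\mathbb E[A\circ N]|\le 2\sigma(A)\gamma_2(N)\quad\text{for every real matrix }N. \tag{2.1}$$

**Soft representations.** We say that $M$ is a *$(g,\delta)$-representation* of $A$ if $\gamma_2(M)\le1$ and the set

$$S=\{(x,y):A(x,y)M(x,y)<1/g\}$$

has measure at most $\delta$. If $\mathrm{mc}_r(A,\delta mn)\le g$, then $A$ has a $(g,\delta)$-representation. All our proofs rule out such representations. The theorems therefore remain true when no margin is required at the flipped entries.

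## 3. Heavy entries are covered by few rectangles

A *$(k,\delta)$-cover* consists of a finite family $\{Y_\alpha\}_{\alpha\in I}$ of subsets of $Y$, and a list $I_x\subseteq I$ for each row $x$, such that

- $\mu(Y_\alpha)\le k\delta$ for every $\alpha$,
- every column belongs to $Y_\alpha$ for at most $k$ indices $\alpha$,
- $|I_x|\le k$ for every $x$.

The *union* of the cover is $\Omega=\{(x,y): y\in Y_\alpha\text{ for some }\alpha\in I_x\}$. Note that $\mu(\Omega)\le k^2\delta$.

The first lemma finds a cover by counting four-cycles. The comparison of the trace norm with the second and fourth Schatten norms is also the basis of [5].

**Lemma 3.1.** *Let $\delta>0$, $0<\rho\le1/100$ and $k=\rho^{-31}$. Suppose that $\gamma_2(M)\le1$ and $\mathbb E|M|\le3\delta$. Then there are a rectangle $Q$ with $\mu(Q)\ge0.9$ and a $(k,\delta)$-cover with union $\Omega$ such that*

$$\mu\{(x,y)\in Q\setminus\Omega:|M(x,y)|\ge\rho\}\le\rho\delta .$$

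**Proof.** Call an entry *heavy* if $|M(x,y)|\ge\rho$. The heavy entries have measure at most $3\delta/\rho$. Put

$$d=\delta/\rho^2,\qquad\theta=\rho^{13}\delta .$$

Discard every row and every column in which the fraction of heavy entries exceeds $d$. This removes at most a $3\rho$ fraction of the rows and at most a $3\rho$ fraction of the columns.

We build the cover greedily, starting with empty lists. Let $G$ be the set of heavy entries that lie in the remaining rows and columns and are not yet covered. Write $G_x=\{y:(x,y)\in G\}$. Suppose that $\mu(G)>\rho\delta$, and let $\tilde G=\mathrm{sign}(M)\circ1_G$. By Hölder's inequality,

$$\rho^2\delta\le\mathbb E[\tilde G\circ M]\le\|\tilde G\|_{(4)}\|M\|_{(4/3)},\qquad \|M\|_{(4/3)}^4\le\|M\|_{(1)}^2\|M\|_{(2)}^2\le3\delta .$$

Hence the function $\kappa(x,x')=\mu(G_x\cap G_{x'})$ satisfies

$$\mathbb E\,\kappa^2\ge\|\tilde G\|_{(4)}^4\ge\rho^8\delta^3/3\ge2\rho^9\delta^3 .$$

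The bound on the rows gives $\kappa\le d$, and the bound on the columns gives $\mathbb E\,\kappa\le d^2$. Pairs with $\kappa<\theta$ therefore contribute at most $\theta d^2=\rho^9\delta^3$ to $\mathbb E\,\kappa^2$. It follows that

$$\Pr_{x,x'}[\kappa(x,x')\ge\theta]\ge\rho^9\delta^3/d^2=\theta .$$

Choose $x'$ such that $\kappa(x,x')\ge\theta$ for at least a $\theta$ fraction of the rows $x$. Create a new index $\alpha$ with $Y_\alpha=G_{x'}$, and add it to the lists of these rows. Update $G$, and repeat until $\mu(G)\le\rho\delta$.

Every set $Y_\alpha$ has measure at most $d\le k\delta$. Each addition to $I_x$ decreases $\mu(G_x)$ by at least $\theta$, so $|I_x|\le d/\theta\le k$. Each step decreases $\mu(G)$ by at least $\theta^2$, so there are at most $d/\theta^2$ steps. Thus

$$\sum_\alpha\mu(Y_\alpha)\le d^2/\theta^2=\rho^{-30}.$$

At most a $\rho$ fraction of the columns therefore lie in more than $k$ of the sets. Discard these columns too, and remove them from every $Y_\alpha$. The surviving rows and columns form a rectangle $Q$ of measure at least $1-7\rho\ge0.9$. □

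An entry may be covered as many as $k$ times. The next lemma lowers this multiplicity to $Jk^{1/J}$, outside a very small set, by enlarging the rectangles. It uses ball growing, as in the sparse covers of Awerbuch and Peleg [3]. Each row selects its own balls, but all rows select from one common family. This is what keeps $\gamma_2$ small.

**Lemma 3.2.** *Let $\Omega$ be the union of a $(k,\delta)$-cover. Let $T\ge k\ge2$, let $J$ be a positive integer, and put $\Delta=T^{10^J}$. There is a matrix $F$ with integer entries in $[0,k]$ such that*

1. *$F\ge1$ on $\Omega$, and $\mu\{F\ge1\}\le\Delta\delta$,*
2. *$\gamma_2(F)\le\Delta$,*
3. *$\mu\{F>Jk^{1/J}\}\le k^2\delta/T$.*

**Proof.** For a relation $R$ on $I$, let $R(\alpha)$ be the set of indices related to $\alpha$. We write composition of relations as a product. Put $\Delta_j=T^{10^j}$.

*The scales.* We construct reflexive symmetric relations $R_0\subseteq R_1\subseteq\dots\subseteq R_J$ with $|R_j(\alpha)|\le\Delta_j$ for all $\alpha$. Let $R_0$ be equality. Given $R_j$, define

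$$U_{\alpha,j}=\bigcup_{\beta\in R_j^2(\alpha)}Y_\beta .$$

This set has measure at most $k\Delta_j^2\delta\le\Delta_j^3\delta$. Since $R_j$ is symmetric, a column lies in $U_{\alpha,j}$ for at most $k\Delta_j^2\le\Delta_j^3$ indices $\alpha$. Consequently, for every $\alpha$,

$$\sum_{\beta}\mu(U_{\alpha,j}\cap U_{\beta,j})\le\Delta_j^6\delta .$$

Let $\Gamma_j$ relate $\alpha$ and $\beta$ if $\alpha=\beta$ or $\mu(U_{\alpha,j}\cap U_{\beta,j})\ge\delta/T$. Then $|\Gamma_j(\alpha)|\le1+T\Delta_j^6\le\Delta_j^8$. Set

$$R_{j+1}=R_j\Gamma_jR_j .$$

This relation is reflexive and symmetric, it contains $R_j$, and $|R_{j+1}(\alpha)|\le\Delta_j^{10}=\Delta_{j+1}$.

*The selection.* Fix a row $x$. For $\alpha\in I_x$ let $\nu_j(\alpha)=|R_j(\alpha)\cap I_x|$. Since $\nu_0(\alpha)=1$ and $\nu_J(\alpha)\le k$, there is some $j<J$ with

$$\nu_{j+1}(\alpha)\le k^{1/J}\nu_j(\alpha). \tag{3.1}$$

Call the least such $j$ the *level* of $\alpha$ in row $x$. For each $j$, choose a maximal set $P_{x,j}\subseteq I_x$ of indices of level $j$ whose neighbourhoods $R_j(\alpha)$ are pairwise disjoint. Define

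$$F(x,y)=\sum_{j<J}\big|\{\alpha\in P_{x,j}:y\in U_{\alpha,j}\}\big| .$$

A row selects at most $k$ indices in total. Hence $F\le k$ and $\mu\{F\ge1\}\le k\Delta_{J-1}^3\delta\le\Delta\delta$.

If $\beta\in I_x$ has level $j$, then by maximality $R_j(\beta)$ meets $R_j(\alpha)$ for some $\alpha\in P_{x,j}$. Thus $\beta\in R_j^2(\alpha)$ and $Y_\beta\subseteq U_{\alpha,j}$. This proves (1).

The matrix $F$ is the sum of the indicators of the rectangles $\{x:\alpha\in P_{x,j}\}\times U_{\alpha,j}$. At most $k$ of them meet a row, and at most $\sum_{j<J}\Delta_j^3\le2\Delta_{J-1}^3$ meet a column. Both numbers are at most $\Delta$, which proves (2).

*The overlap.* Call $(x,y)$ *exceptional* if $y\in U_{\alpha,j}\cap U_{\beta,j}$ for some $j$ and some $\alpha,\beta\in P_{x,j}$ that are not related by $\Gamma_j$. A row has at most $k^2$ such pairs, and each intersection has measure less than $\delta/T$. So the exceptional entries have measure at most $k^2\delta/T$.

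Suppose that $(x,y)$ is not exceptional. Fix $j$, and let $P$ be the set of $\alpha\in P_{x,j}$ with $y\in U_{\alpha,j}$. If $P$ is non-empty, choose $\alpha\in P$ with $\nu_j(\alpha)$ smallest. Every $\beta\in P$ is related to $\alpha$ by $\Gamma_j$, so $R_j(\beta)\subseteq R_{j+1}(\alpha)$. The sets $R_j(\beta)$, for $\beta\in P$, are disjoint. Therefore

$$|P|\,\nu_j(\alpha)\le\sum_{\beta\in P}\nu_j(\beta)\le\nu_{j+1}(\alpha).$$

By (3.1), $|P|\le k^{1/J}$. Summing over $j$ proves (3). □

## 4. A lower bound on mc-rigidity

**Theorem 4.1.** *There are absolute constants $c,\lambda_0>0$ with the following property. If $A$ is an $m\times n$ sign matrix and $\lambda_0\le\lambda\le g\le mn/(\lambda\|A\|_{\infty\to1})$, then*

$$\mathrm{mc}_r\Big(A,\ (\log\lambda)^{c\log\log\lambda}\cdot\frac{mn}{g}\Big)>g.$$

We first show that a soft representation correlates with $A$ once a suitable cover is deleted. This lemma is used again in Section 5.

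**Lemma 4.2.** *Let $K\ge1$, $\delta=K/g$ and $k=(100K)^{31}$. Suppose that $\sigma(A)\le1/(2g)$ and that $M$ is a $(g,\delta)$-representation of $A$. Then there are a rectangle $Q$ and a $(k,\delta)$-cover with union $\Omega$ such that*

$$\mathbb E[A\circ M\circ1_{Q\setminus\Omega'}]\ge\frac3{4g}$$

*for every set $\Omega'\supseteq\Omega$ with $\mu(\Omega')+\delta\le0.1$.*

**Proof.** Let $S$ be the set where $A\circ M<1/g$. The matrix $|M|-A\circ M$ vanishes outside $S$ and is at most 2 on $S$. By (2.1),

$$\mathbb E|M|\le2\sigma(A)+2\delta\le3\delta .$$

Apply Lemma 3.1 with $\rho=1/(100K)$, and split $Q\setminus\Omega'$ into three parts.

- The entries outside $S$ have measure at least $0.8$. They contribute at least $0.8/g$.
- The entries of $S$ with $|M|<\rho$ contribute at least $-\rho\delta$.
- The entries of $S$ with $|M|\ge\rho$ have measure at most $\rho\delta$. They contribute at least $-\rho\delta$.

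Since $2\rho\delta=0.02/g$, the total is at least $3/(4g)$. □

**Proof of Theorem 4.1.** Put $h=\log\lambda$, and choose

$$J=\Big\lfloor\frac{\log h}{10}\Big\rfloor,\qquad K=h^{J/200},\qquad\delta=\frac Kg .$$

For large $\lambda$ we have $K\ge h^{c\log h}$ with $c=1/2500$. So it suffices to derive a contradiction from a $(g,\delta)$-representation $M$ of $A$. Set

$$k=(100K)^{31},\qquad L=\lfloor Jk^{1/J}\rfloor,\qquad T=k^{L+3},\qquad\Delta=T^{10^J}.$$

Since $k^{1/J}=100^{31/J}h^{0.155}$, we have $1\le L\le h^{0.2}$ for large $\lambda$. Also $10^J\le h^{0.34}$ and $\log k=O(\log^2h)$. Hence

$$\log\Delta^{2L}=2L(L+3)10^J\log k=O(h^{0.74}\log^2h)=o(h).$$

If $\lambda_0$ is large enough, then

$$\Delta^{2L}\le\lambda/20. \tag{4.1}$$

By assumption $\sigma(A)\le1/(\lambda g)$, so Lemma 4.2 provides a rectangle $Q$ and a cover. Apply Lemma 3.2 to this cover to obtain $F$, and let $\Omega'=\{F\ge1\}$. Since $K\le\Delta$ and $g\ge\lambda$,

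$$\mu(\Omega')+\delta\le2\Delta K/g\le2\Delta^2/\lambda\le0.1 .$$

Thus $\Omega'$ meets the condition of Lemma 4.2. Consider the entrywise product

$$W=1_Q\circ\prod_{i=1}^{L}\Big(1-\frac Fi\Big).$$

Wherever $F\le L$, the matrix $W$ equals $1_{Q\setminus\Omega'}$. The remaining entries have measure at most $k^2\delta/T$. On them, $|W|\le k^L$ and $1_{Q\setminus\Omega'}=0$. Therefore

$$\mathbb E[A\circ M\circ W]\ge\frac3{4g}-\frac{k^{L+2}\delta}{T}=\frac3{4g}-\frac{K}{kg}\ge\frac1{2g}.$$

On the other hand, $\gamma_2(M\circ W)\le(1+\Delta)^L\le\Delta^{2L}$. By (2.1) and (4.1),

$$\mathbb E[A\circ M\circ W]\le\frac{2\Delta^{2L}}{\lambda g}\le\frac1{10g},$$

a contradiction. □

## 5. The Sylvester–Hadamard matrix

In this section $n=2^\ell$, and $H_n(x,y)=(-1)^{x\cdot y}$ for $x,y\in\mathbb F_2^\ell$.

**Theorem 5.1.** *There are absolute constants $c,C>0$ such that, if $2\le g\le 2^{c\sqrt{\ell}}$ and $t=\sqrt{\ell}/\log g$, then*

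$$\mathrm{mc}_r\big(H_n,\ c\,n^2/g^{C/\log t}\big)>g.$$

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, if $\ell$ is large and $\ell^{1/5}\le\log g\le c\ell$, then*

$$\mathrm{mc}_r\Big(H_n,\ 2^{c(\ell/\log g)^{1/4}}\cdot\frac{n^2}{g}\Big)>g.$$

Both proofs turn a soft representation into a matrix that approximates the *values* of $H_n$ at most entries. We first show that such a matrix has large $\gamma_2$ norm.

### 5.1. The geometric input

Consider tensors whose legs are placed at points, called sites, of the Euclidean plane. A *wire with $d$ labels* between sites $p$ and $q$ is the tensor $\sum_{i\le d}e_i\otimes e_i$, with one leg at each site. To place an operator on $\mathbb R^n\otimes\mathbb R^n$ on a planar rectangle, put its two input legs at the upper corners and the corresponding output legs at the corners below them.

The following result comes from OpenAI's theory of spectral values of planar tensors. We quote it from Wunderlich [13, Section 3]. Part (iv) is Lemma 3.1 there, with the divisible error term equal to zero.

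**Theorem 5.3 (OpenAI; see [13]).** *There is a function $\mathcal P$ on placed tensors with the following properties.*

*(i) A wire with $d$ labels between $p$ and $q$ has value $\|p-q\|_2\log d$. The value of a tensor product is at most the sum of the values.*

*(ii) Applying a linear map to the legs at one site does not increase the value. This includes contracting legs. Trivial legs do not affect the value.*

*(iii) For two tensors of the same format on the corners of a rectangle of height $1$ and width $w$, the value of their sum is at most the larger value plus $1+w$.*

*(iv) Let $\Pi$ be the swap $e_x\otimes e_y\mapsto e_y\otimes e_x$. Suppose that $V$ has entries in $n^{-6}\mathbb Z$ and $\|V-\Pi\|_F\le\|\Pi\|_F/64$, where $\|\cdot\|_F$ is the Frobenius norm. On a rectangle of height $3$ and width $0<w\le1$,*

$$\mathcal P(V)\ge2\ell\sqrt{9+w^2}-32 .$$

The next lemma puts this in the form we need. Its proof follows the constructions in [13, Sections 5.2 and 6.2], which credits related constructions to Kominers and Thaler and to OpenAI.

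**Lemma 5.4.** *Let $\ell$ be large and $1300\le b\le\ell$. If $|N-H_n|\le1/400$ outside a set of measure at most $2^{-b}$, then $\log\gamma_2(N)\ge\sqrt{b\ell}/200$.*

**Proof.** Suppose not. Let $a$ be the least power of two that is at least $\max\{1,2\gamma_2(N)\}$. Then $N/a$ is the expectation of a random rank-one sign matrix. Take $s$ independent samples, where $s=O(a^2\ell)$ is a sufficiently large power of two. By Hoeffding's inequality and a union bound, we obtain a matrix $N'$ of rank at most $s$, with entries in $s^{-1}\mathbb Z$, such that $|N-N'|\le1/400$ everywhere. For large $\ell$,

$$\log s\le\sqrt{b\ell}/50,$$

and in particular $s$ divides $n$.

Replace the entries of $N'$ on the excluded set by those of $H_n$. The result is a matrix $Z=N'+E$ with entries in $n^{-1}\mathbb Z$. It satisfies $|Z-H_n|\le1/200$ everywhere, and $E$ has at most $2^{2\ell-b}$ non-zero entries.

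Let $D(Z)$ be the diagonal operator that multiplies $e_x\otimes e_y$ by $Z(x,y)$. Place it on a rectangle of height 1 and width $w=\frac12\sqrt{b/\ell}$.

The tensor $D(N')$ is obtained by local maps from three wires. Two vertical wires carry $x$ and $y$, and a horizontal wire carries the index of a rank-one term. Thus

$$\mathcal P(D(N'))\le2\ell+w\log s .$$

If $E\neq0$, use a vertical wire of length $1/2$ at the centre of the rectangle, labelled by the non-zero entries $(x,y)$ of $E$. Join each of its ends to the two nearest corners by wires that carry $x$ and $y$ respectively. Local maps at the two ends check that the labels agree, and one of them multiplies by $E(x,y)$. Thus

$$\mathcal P(D(E))\le\frac{2\ell-b}2+4\ell\sqrt{\frac1{16}+\frac{w^2}4}\le2\ell-\frac b2+2\ell w^2=2\ell .$$

By (iii), $\mathcal P(D(Z))\le2\ell+w\log s+2\le2\ell+b/100+2$.

Let $\mathcal H=n^{-1/2}H_n$, and define the operators

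$$V_1=(\mathrm{Id}\otimes\mathcal H)D(Z)(\mathrm{Id}\otimes\mathcal H),\qquad V_2=(\mathcal H\otimes\mathrm{Id})D(Z)(\mathcal H\otimes\mathrm{Id}),\qquad V=V_1V_2V_1 .$$

With $H_n$ in place of $Z$, the operators $V_1$ and $V_2$ would be the permutations $(x,y)\mapsto(x,x+y)$ and $(x,y)\mapsto(x+y,y)$, and $V$ would be $\Pi$. Hence $V-\Pi$ has operator norm at most $(1+1/200)^3-1<1/64$, which gives the Frobenius condition in (iv). The entries of $V_1$ and $V_2$ lie in $n^{-2}\mathbb Z$, so those of $V$ lie in $n^{-6}\mathbb Z$.

The conjugations are local maps, and $V$ is obtained by stacking three rectangles and contracting. Therefore

$$6\ell+\frac{3b}{100}+6\ \ge\ \mathcal P(V)\ \ge\ 2\ell\sqrt{9+w^2}-32\ \ge\ 6\ell+\frac{\ell w^2}{4}-32\ =\ 6\ell+\frac b{16}-32 .$$

This is false for $b\ge1300$. □

### 5.2. Proofs of Theorems 5.1 and 5.2

We use the random self-reduction of Alman and Williams [1]. For $u,v\in\mathbb F_2^\ell$, the matrix

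$$N^{u,v}(x,y)=(-1)^{u\cdot y+x\cdot v+u\cdot v}N(x+u,y+v)$$

is a *translate* of $N$. It has the same $\gamma_2$ norm as $N$. For fixed $(x,y)$ and uniform $(u,v)$, the number $H_n(x,y)N^{u,v}(x,y)$ is a uniformly random entry of $H_n\circ N$.

**Proof of Theorem 5.1.** Let $B=2^{1302}$, and let $h$ be the least even integer greater than $12\log g/\log t$. Then

$$g^{6/h}\le\sqrt t,\qquad B^{-h}\ge B^{-2}g^{-12\log B/\log t}.$$

Since $\sqrt\ell\ge t\ge1/c$, it suffices to rule out a $(g,B^{-h})$-representation $M$ of $H_n$ when $t$ is large. We show that the sum of a suitable number of translates of $M$ has most of its entries in a short range of magnitudes.

Let $\xi$ be the maximum of $1/g$ and a uniformly random entry of $H_n\circ M$. Let $\Sigma_j$ be a sum of $B^j$ independent copies of $\xi$, and let $m_j$ be a median of $\Sigma_j$. Then $B^j/g\le m_j\le B^j$. The product of the ratios $m_{j+1}/m_{j-1}$ over odd $j<h$ is $m_h/m_0\le gB^h$. So some odd $j<h$ satisfies

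$$m_{j+1}/m_{j-1}\le\tau,\qquad\text{where }\tau=B^2g^{2/h}.$$

The variable $\Sigma_j$ is a sum of $B$ independent copies of the positive variable $\Sigma_{j-1}$. Hence $\Pr[\Sigma_j<m_{j-1}]\le2^{-B}$. Similarly,

$$\Pr[\Sigma_j\le m_{j+1}]^B\ge\Pr[\Sigma_{j+1}\le m_{j+1}]\ge1/2,$$

so $\Pr[\Sigma_j>m_{j+1}]\le1/B$.

Let $N$ be the sum of $B^j$ independent random translates of $M$, divided by $m_{j+1}$. Then $\gamma_2(N)\le g$. At a given position, the probability that some sampled entry of $H_n\circ M$ is below $1/g$ is at most $B^{j-h}\le1/B$. We can therefore fix the translates so that $H_n\circ N$ lies in $[1/\tau,1]$ outside a set of measure at most $3/B\le2^{-1300}$.

Let $r=\lceil\tau^3\rceil$, and consider the odd polynomial

$$p(z)=z\sum_{i=0}^r\binom{2i}{i}4^{-i}(1-z^2)^i .$$

For $0<z\le1$ the corresponding infinite series equals 1. Since $\binom{2i}i4^{-i}\le1$, every $z\in[1/\tau,1]$ satisfies

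$$|p(z)-1|\le(1-z^2)^{r+1}/z\le\tau e^{-\tau}\le1/400 .$$

So $p(N)$ satisfies the hypothesis of Lemma 5.4 with $b=1300$. However, $\gamma_2(p(N))\le g(r+1)(1+g^2)^r$, and $r=O(g^{6/h})=O(\sqrt t)$. Thus

$$\log\gamma_2(p(N))=O(\sqrt t\log g)=O(\sqrt{\ell/t}),$$

which contradicts the lemma when $t$ is large. □

**Proof of Theorem 5.2.** Put

$$K=2^{c(\ell/\log g)^{1/4}},\qquad\delta=K/g,\qquad k=(100K)^{31},\qquad b=\lceil\log g\rceil .$$

Suppose that $M$ is a $(g,\delta)$-representation of $H_n$. The assumption $\log g\ge\ell^{1/5}$ gives $K\le g^c$. For small $c$ and large $\ell$ we therefore have

$$(k^2+1)\delta\le0.1,\qquad\sigma(H_n)\le n^{-1/2}\le\frac1{2g},\qquad1300\le b\le\ell .$$

Apply Lemma 4.2 with $\Omega'=\Omega$. The matrix $N_0=M\circ1_{Q\setminus\Omega}$ has entries in $[-1,1]$, and

$$\eta=\mathbb E[H_n\circ N_0]\ge\frac3{4g}.$$

We approximate the indicator of the complement of $\Omega$ by the standard probabilistic polynomial for a disjunction [2, 11]. For $I'\subseteq I$, let

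$$F_{I'}(x,y)=|\{\alpha\in I_x\cap I':y\in Y_\alpha\}| .$$

Then $\gamma_2(F_{I'})\le k$. For each $0\le i\le\lceil\log k\rceil+1$, draw $30b$ independent sets $I'$, each containing every index independently with probability $2^{-i}$. Let $W$ be the entrywise product of all the resulting matrices $1-F_{I'}$. Then $\gamma_2(W)\le 2^{O(b\log^2k)}$, and $W=1$ outside $\Omega$.

An entry of $\Omega$ is covered $f$ times, where $1\le f\le k$. Choose $i$ with $1/4\le f2^{-i}\le1/2$. Each set drawn at this rate gives $F_{I'}=1$ at the entry with probability at least $f2^{-i}(1-f2^{-i})\ge1/8$. So $W$ vanishes there except with probability at most $(7/8)^{30b}\le2^{-5b}$. Fix $W$ so that $N_1=M\circ1_Q\circ W$ equals $N_0$ outside a set of measure at most $2^{-5b}$.

Let $N$ be the average of $q=2^{3b}$ independent random translates of $N_1$, divided by $\eta$. Compare it with the same average for $N_0$, and apply Hoeffding's inequality to the latter. At each entry this gives

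$$\Pr\big[\,|N-H_n|>1/400\,\big]\le q2^{-5b}+2\exp(-q\eta^2/320000)\le2^{-b}.$$

So some choice of $N$ satisfies the hypothesis of Lemma 5.4. Since $\gamma_2(N)\le2g\gamma_2(W)$, we obtain $\sqrt{b\ell}=O(b\log^2k)$. That is,

$$\log k\ge c_0(\ell/\log g)^{1/4}$$

for an absolute constant $c_0>0$ that does not depend on $c$. But $\log g\le c\ell$ gives

$$\log k\le206+31\log K\le(206c^{1/4}+31c)(\ell/\log g)^{1/4}.$$

For small $c$ the two bounds contradict each other. □

## 6. Discussion and open problems

Theorem 4.1 shows that $n^2/g$ is not the right order of magnitude for any Hadamard matrix when $n^\epsilon\le g\le n^{1/2-\epsilon}$. It does not determine the right order, and we have no matching upper bound for any of our three theorems. Our gain is polynomial in $g$ only for $H_n$, and only when $\log g$ is at most a small multiple of $\sqrt{\log n}$. We expect a polynomial gain in general.

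**Conjecture 6.1.** *For every $\epsilon>0$ there is $c>0$ such that every sufficiently large $n\times n$ Hadamard matrix $A$ satisfies $\mathrm{mc}_r(A,n^2/g^{1-c})>g$ for $n^\epsilon\le g\le n^{1/2-\epsilon}$.*

Our proof is limited by the number of scales in Lemma 3.2. The size bounds $\Delta_j$ grow doubly exponentially, so only $O(\log\log g)$ scales are available. A more economical way of merging rectangles would improve Theorem 4.1 directly.

It is also natural to ask for an analogue of Theorem 4.1 for the rank rigidity of an arbitrary Hadamard matrix. Our argument uses the fact that no entry of the representing matrix exceeds the margin by more than a factor of $g$. Unrestricted changes of entries obey no such bound.
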